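\documentclass[10pt, conference, letterpaper]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{tikz}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{exmpl}[thm]{Example}

\newcommand{\Cbb}{\mathbb{C}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Scalbar}{\bar{\mathcal{S}}}
\newcommand{\Cbar}{\bar{C}}
\newcommand{\Sbar}{\bar{S}}
\newcommand{\fbar}{\bar{f}}
\newcommand{\rbar}{\bar{r}}
\newcommand{\pbar}{\bar{p}}
\newcommand{\gpi}{>_\pi}

\newcommand{\seg}[4]{\draw[fill=black!12] (#1,#3) rectangle (#2,#3+0.9)
  node[midway]{\footnotesize $#4$};}
\newcommand{\twoaxes}{%
  \draw[->] (0,0) -- (6.5,0);
  \draw[->] (0,1.3) -- (6.5,1.3);
  \node[left] at (0,1.75) {\footnotesize $J_1$};
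  \node[left] at (0,0.45) {\footnotesize $J_2$};
  \foreach \x in {0,...,6} {\node[below] at (\x,0) {\scriptsize \x};}}

\title{A Short Joint Proof for Two Treatments of Timing Anomalies in
Uniprocessor Scheduling of Segmented Self-Suspending Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When tasks suspend themselves, a job can be delayed because another job
executes less, suspends less, or has less release jitter. Lin, G\"unzel,
Shi, Seidl, Chen, and Chen removed these timing anomalies for segmented
self-suspending tasks with a fixed release pattern and bounded jitter on one
preemptive processor. They record a nominal fixed-priority schedule for the
worst-case parameters, and then either enforce its release times or use its
finishing order as the priority order. Two separate interference analyses
show that no segment then finishes later than in the nominal schedule. In
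this work, we prove both theorems, under the same assumptions, by one short
argument. Either treatment behaves like earliest-deadline-first scheduling
with the nominal finishing times as deadlines, and a count in the style of
the classical processor-demand argument completes the proof. No interference
function or response-time equation is needed. For the second treatment, the
nominal schedule may be any preemptive schedule for the worst-case
parameters.
\end{abstract}

\section{Introduction}\label{sec:intro}

A real-time job that waits for a device, an accelerator, or a lock usually
gives up the processor in the meantime. Such \emph{self-suspension} breaks
several familiar arguments of schedulability analysis, and a number of
published proofs about it have turned out to be wrong~\cite{review}. Proofs
that are easy to check are therefore of particular value in this area.

One difficulty is that the largest parameters need not produce the latest
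finishing times. Effects of this kind have been called \emph{timing
anomalies} since the work of Graham~\cite{graham}. In
Figure~\ref{fig:anomaly}, job $J_2$ finishes later only because job $J_1$ has
less release jitter.

\begin{figure}[tb]
  \centering
  \begin{tikzpicture}[x=0.48cm,y=0.48cm]
    \twoaxes
    \seg{2}{3}{1.3}{\alpha}
    \seg{0}{2}{0}{\beta}
    \draw[dashed] (2,0.45) -- (4,0.45);
    \seg{4}{5}{0}{\delta}
    \node at (3,-1.5) {\footnotesize (a) $J_1$ has jitter $2$};
  \end{tikzpicture}\hfill
  \begin{tikzpicture}[x=0.48cm,y=0.48cm]
    \twoaxes
    \seg{0}{1}{1.3}{\alpha}
    \seg{1}{3}{0}{\beta}
    \draw[dashed] (3,0.45) -- (5,0.45);
    \seg{5}{6}{0}{\delta}
    \node at (3,-1.5) {\footnotesize (b) $J_1$ has jitter $0$};
  \end{tikzpicture}
  \caption{A timing anomaly. Both jobs are expected at time $0$, and $J_1$
  has the higher priority. Job $J_2$ suspends for two time units between its
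  segments $\beta$ and $\delta$.}
  \label{fig:anomaly}
\end{figure}

Lin et al.\ proposed two remedies for segmented self-suspending tasks with a
fixed release pattern on a preemptive uniprocessor, first without release
jitter~\cite{lin23} and then with it~\cite{lin24}. Both start from a
\emph{nominal schedule}, obtained offline by segment-level fixed-priority
scheduling with every parameter at its maximum. \emph{Segment release time
enforcement} holds each segment back until its nominal release time.
\emph{Segment priority modification} ranks the segments by their nominal
finishing times. The main result of~\cite{lin24}, stated there as Theorems~11
and~14, is that under either treatment every segment finishes by its nominal
finishing time.

\textbf{Contributions}: The treatments and this guarantee are due to Lin et
al. We give a simpler, self-contained proof in their model, in two steps:
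\begin{itemize}
  \item \textbf{Step 1}: The treatments share one property. While a segment
  is ready in both the nominal and the online schedule, the processor works
  online on a segment whose nominal finishing time is no larger
  (Sections~\ref{sec:enf} and~\ref{sec:mod}).
  \item \textbf{Step 2}: By this property, the outstanding work of the
  segments that nominally finish by a given time fits into the time left.
  This proves both theorems at once (Section~\ref{sec:proof}).
\end{itemize}
Step~2 adapts the classical demand argument for Earliest-Deadline-First (EDF)
scheduling, as discussed in Section~\ref{sec:related}. It does not depend on
how the nominal schedule was built. Consequently, priority modification also
works for nominal schedules that are not priority-driven or not
work-conserving.

\section{System Model and Background}\label{sec:model}

We use the model of~\cite{lin24}, with one processor and preemption at no
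cost. Section~\ref{sec:tasks} describes the tasks, Section~\ref{sec:jitter}
adds release jitter, and Section~\ref{sec:sched} defines the schedules.
Table~\ref{tb:notation} lists the symbols. A bar always refers to the online
schedule.

\begin{table}[tb]
  \caption{Notation for a segment $\gamma$}
  \label{tb:notation}
  \centering
  \begin{tabular}{ccl}
    \toprule
    Nominal $\Scal$ & Online $\Scalbar$ & Meaning \\
    \midrule
    $C_\gamma$ & $\Cbar_\gamma$ & execution time \\
    $S_\gamma$ & $\Sbar_\gamma$ & suspension or jitter before $\gamma$ \\
    $p_\gamma$ & $\pbar_\gamma$ & start of that suspension or jitter \\
    $r_\gamma$ & $\rbar_\gamma$ & release time \\
    $f_\gamma$ & $\fbar_\gamma$ & finishing time \\
    \bottomrule
  \end{tabular}
\end{table}

\subsection{Self-Suspending Tasks}\label{sec:tasks}

There are finitely many tasks. Each has a fixed increasing sequence of
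expected job release times, which need not be periodic. The expected release
time of a job $J$ is $r_J$. A job is a finite chain of \emph{segments}
separated by suspensions, and $\Cbb$ is the set of the segments of all jobs.

The task determines the length of the chain, the worst-case execution time
$C_\gamma>0$ of each segment $\gamma$, and the maximum length
$S_\gamma\geq 0$ of the suspension before $\gamma$. The actual values are
arbitrary numbers with
\begin{equation}\label{eq:bounds}
  0<\Cbar_\gamma\leq C_\gamma
  \qquad\text{and}\qquad
  0\leq\Sbar_\gamma\leq S_\gamma .
\end{equation}

\subsection{Release Jitter}\label{sec:jitter}

Following~\cite{lin24}, we regard jitter as a suspension that starts at
$r_J$. Thus, for the first segment $\gamma$ of a job, $S_\gamma$ is the
maximum jitter of the task and $\Sbar_\gamma$ is the actual jitter of the
job.

\subsection{Nominal and Online Schedules}\label{sec:sched}

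A segment \emph{finishes} as soon as it has received its execution time. It
is \emph{ready} at time $t$ if its release time is at most $t$ and its
finishing time is larger than $t$. An event that never happens has time
$\infty$. A schedule executes at most one segment at any time, and only a
ready one. It is a \emph{Segment-level Fixed-Priority} (S-FP) schedule for a
total order on $\Cbb$ if it executes the highest ready segment whenever some
segment is ready.

\begin{defn}\label{def:nominal}
In a \emph{nominal schedule} $\Scal$, each segment $\gamma$ has execution
time $C_\gamma$ and release time
\[
  r_\gamma := p_\gamma+S_\gamma .
\]
Its finishing time is denoted by $f_\gamma$. Here $p_\gamma:=r_J$ if $\gamma$
is the first segment of job $J$, and $p_\gamma:=f_\xi$ if $\gamma$ directly
follows segment $\xi$ in its job.
\end{defn}

In~\cite{lin24}, the nominal schedule is the S-FP schedule for a given
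priority order $\gpi$. We say explicitly where we need this.

Since there are finitely many tasks, there is an earliest job release, and
the numbers $C_\gamma$ have a positive lower bound. Hence only finitely many
segments finish in $\Scal$ by any given time.

\begin{defn}\label{def:online}
An \emph{online schedule} $\Scalbar$ is an S-FP schedule in which each
segment $\gamma$ has execution time $\Cbar_\gamma$. Its release and finishing
times are denoted by $\rbar_\gamma$ and $\fbar_\gamma$. We put
$\pbar_\gamma:=r_J$ or $\pbar_\gamma:=\fbar_\xi$ in the two cases of
Definition~\ref{def:nominal}, so that the suspension before $\gamma$ ends at
$\pbar_\gamma+\Sbar_\gamma$.
\end{defn}

The release times $\rbar_\gamma$ and the online priority order are set by the
treatment in use. They are defined in Section~\ref{sec:treatments}.

\section{Timing Anomalies and Earlier Proofs}\label{sec:related}

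As in~\cite{lin24}, a treatment eliminates timing anomalies if
$\fbar_\gamma\leq f_\gamma$ holds for all segments and for all values allowed
by~\eqref{eq:bounds}. The following results are closest to our proof. None of
them is used in it.

\begin{itemize}
  \item \emph{Interference analysis.} The only earlier proofs of the two
  theorems that we know are those of Lin et al.~\cite{lin23,lin24}.
  In~\cite{lin24}, finishing times are expressed as least solutions of
  inequalities involving an interference function (Observations~4, 5, 9,
  and~12). For enforcement, the interference is rewritten as a union of
  intervals (Lemma~10), and an induction compares these unions. For priority
  modification, the segments that finish between the start and the end of
  another segment are shown to be nested in it (Lemma~13), and a second
  induction compares sums. Both lemmas rely on fixed priorities in $\Scal$.

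  \item \emph{Optimality of EDF.} For independent jobs with given release
  times on a preemptive uniprocessor, EDF meets all deadlines whenever some
  schedule does~\cite{horn,dertouzos}. Going back to the start of a busy
  interval and counting the demand in it is the standard tool in this
  setting; see Baruah et al.~\cite{baruah}. We take this idea from that
  literature. Chetto et al.~\cite{chetto} encode precedence constraints in
  release times and deadlines. Deriving a priority list from a reference
  schedule is likewise standard~\cite{skutella}.

  \item \emph{Predictability.} Ha and Liu~\cite{haliu} showed that shorter
  execution times never delay independent, preemptive, migratable jobs with
  fixed priorities and fixed release times. Enforcement aims to restore
  fixed release times.

  \item \emph{Later treatments.} Wang et al.~\cite{wang} give segments
  virtual deadlines and fixed release offsets under EDF. Their schedulability
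  proof considers the first missed virtual deadline, notes that all relevant
  predecessors were on time, and counts demand. Our Step~2 has the same
  outline, but does not require fixed offsets. Zhu et al.~\cite{zhu} avoid
  anomalies on non-preemptive heterogeneous platforms by fixing the start
  order and the resource types offline.
\end{itemize}

The classical results take the release times as given, whereas here they
depend on the online schedule. Moreover, enforcement keeps the order $\gpi$,
which in general is not the order of the nominal finishing times. The next
section handles the first point by induction and the second by
Lemma~\ref{lem:enf}.

\section{Treatments That Eliminate Timing Anomalies}\label{sec:treatments}

We first name the property that the treatments have in common.

\begin{defn}\label{def:follow}
The online schedule $\Scalbar$ \emph{follows} $\Scal$ if, whenever a segment
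$\gamma$ is ready at time $t$ in both schedules, $\Scalbar$ executes at time
$t$ a segment $\omega$ with $f_\omega\leq f_\gamma$.
\end{defn}

Sections~\ref{sec:enf} and~\ref{sec:mod} verify this property, and
Section~\ref{sec:proof} derives the theorem from it.

\subsection{Treatment 1: Enforced Release Times}\label{sec:enf}

\begin{defn}[\cite{lin24}]\label{def:enf}
Let $\Scal$ be the nominal S-FP schedule for $\gpi$. Under \emph{segment
release time enforcement}, $\Scalbar$ uses the same order $\gpi$ and the
release times
\[
  \rbar_\gamma := \max(\pbar_\gamma+\Sbar_\gamma,\; r_\gamma).
\]
\end{defn}

\begin{lemma}\label{lem:enf}
Under segment release time enforcement, $\Scalbar$ follows $\Scal$.
\end{lemma}

\begin{proof}
Let $\gamma$ be ready at time $t$ in both schedules. Then $\Scalbar$ executes
some segment $\omega$ at $t$, and we may assume $\omega\neq\gamma$. Thus
$\omega\gpi\gamma$ and $r_\omega\leq\rbar_\omega\leq t$. From time $t$ on,
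$\Scal$ therefore cannot execute $\gamma$ until $\omega$ has finished. As
$\gamma$ is unfinished at $t$ in $\Scal$, we get $f_\omega\leq f_\gamma$.
\end{proof}

\subsection{Treatment 2: Modified Priorities}\label{sec:mod}

\begin{defn}[\cite{lin24}, there with an S-FP schedule $\Scal$]
\label{def:mod}
Let $\Scal$ be a nominal schedule. Under \emph{segment priority
modification}, $\Scalbar$ uses the release times
$\rbar_\gamma:=\pbar_\gamma+\Sbar_\gamma$ and ranks $\omega$ above $\gamma$
whenever $f_\omega<f_\gamma$. Ties, if any, are broken arbitrarily.
\end{defn}

This scheduler picks a ready segment with the least nominal finishing time,
so the property holds by definition.

\begin{obs}\label{obs:mod}
Under segment priority modification, $\Scalbar$ follows $\Scal$.
\end{obs}

\subsection{One Proof for Both Treatments}\label{sec:proof}

Part~(a) of the next theorem is Theorem~11 of~\cite{lin24}. Part~(b) contains
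Theorem~14 of~\cite{lin24}, in which $\Scal$ is an S-FP schedule.

\begin{thm}\label{thm:main}
In the model of Section~\ref{sec:model}, suppose that
\begin{itemize}
  \item[(a)] $\Scal$ is a nominal S-FP schedule and $\Scalbar$ uses segment
  release time enforcement, or
  \item[(b)] $\Scal$ is any nominal schedule and $\Scalbar$ uses segment
  priority modification.
\end{itemize}
Then $\fbar_\gamma\leq f_\gamma$ for all $\gamma\in\Cbb$.
\end{thm}

\begin{proof}
We may assume that $f:=f_\gamma$ is finite, and then so is the set
$U:=\{\omega\in\Cbb : f_\omega\leq f\}$. By induction on $|U|$,
\begin{equation}\label{eq:ih}
  \fbar_\omega\leq f_\omega \qquad\text{whenever } f_\omega<f .
\end{equation}
Let $R(t)$ be the total remaining execution time in $\Scalbar$ at time $t$ of
the segments in $U$, released or not. It suffices to show $R(f)=0$. Call a
time $t<f$ \emph{free} if $\Scalbar$ executes no segment of $U$ at $t$.

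\textbf{At a free time, the remaining work fits.}
Let $t$ be free, and let $\omega\in U$ be unfinished at $t$ in $\Scalbar$.
Then $t<f_\omega$, since otherwise~\eqref{eq:ih} gives $\fbar_\omega\leq t$.
The segment before $\omega$ in its job, if there is one, finishes before $f$
in $\Scal$. So~\eqref{eq:ih} also gives $\pbar_\omega\leq p_\omega$, and hence
$\rbar_\omega\leq r_\omega$ under either treatment. If $r_\omega\leq t$, then
$\omega$ would be ready at $t$ in both schedules, and $t$ would not be free
because $\Scalbar$ follows $\Scal$. Thus $r_\omega>t$. In other words,
$\Scal$ executes every such $\omega$ entirely within $[t,f)$. Since
$\Cbar_\omega\leq C_\omega$, this yields
\begin{equation}\label{eq:fits}
  R(t)\leq f-t .
\end{equation}

\textbf{After the free times, the remaining work is done.}
All times before the earliest job release are free, so the free times have a
supremum $t^*\leq f$. As $R$ is continuous, \eqref{eq:fits} holds at $t^*$.
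Throughout $(t^*,f)$, the schedule $\Scalbar$ executes segments of $U$.
Therefore $R(f)=R(t^*)-(f-t^*)\leq 0$.
\end{proof}

The proof adds up the work of $U$ because a single segment can temporarily
fall behind its nominal progress.

\begin{exmpl}
Take the jobs of Figure~\ref{fig:anomaly}, but let the maximum jitter of
$J_1$ be $1$. The nominal S-FP schedule executes $\beta$ in
$[0,1)\cup[2,3)$ and $\alpha$ in $[1,2)$. Under priority modification with
actual jitter $0$ and full execution times, $\alpha$ is executed in $[0,1)$
and $\beta$ in $[1,3)$. At time $1$, segment $\beta$ has two units left
online and only one nominally. For $\gamma=\beta$, the proof has $f=3$,
$U=\{\alpha,\beta\}$, and $t^*=0$, and indeed $R(t)=3-t$ on $[0,3]$.
\end{exmpl}

\section{Application of the Treatments}\label{sec:application}

Now let every job have a fixed absolute deadline for its last segment. Lin et
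al.~\cite{lin24} use the nominal schedule as an exact schedulability test.
For exactness, the bound of Theorem~\ref{thm:main} has to be attained.

\begin{cor}\label{cor:exact}
Let $\Scal$ be a nominal S-FP schedule in which every segment finishes. Under
either treatment, the largest possible online finishing time of a segment
$\gamma$ is $f_\gamma$. In particular, all deadlines are met for all values
allowed by~\eqref{eq:bounds} if and only if $\Scal$ meets them.
\end{cor}

\begin{proof}
By Theorem~\ref{thm:main}, it suffices to check that $\Scal$ itself obeys the
rules of both treatments when all actual values are maximal. Both release
rules then give $r_\gamma$, which settles enforcement. Moreover, a segment
executed by $\Scal$ at time $t$ has a higher priority than all other segments
ready at $t$, and so finishes before them. Hence it is also the segment
chosen under priority modification.
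\end{proof}

Part~(b) of the theorem allows the nominal schedule to be found by any
method, for instance by a search that inserts idle time. It follows that
segment-level fixed priorities are optimal in this model.

\begin{cor}\label{cor:optimal}
In the model of Section~\ref{sec:model}, the following are equivalent:
\begin{itemize}
  \item[(i)] Some nominal schedule meets all deadlines.
  \item[(ii)] For some total order on $\Cbb$, S-FP scheduling with
  $\rbar_\gamma=\pbar_\gamma+\Sbar_\gamma$ meets all deadlines for all values
  allowed by~\eqref{eq:bounds}.
\end{itemize}
\end{cor}

\begin{proof}
Given~(i), order the segments by their finishing times in that schedule and
apply Theorem~\ref{thm:main}(b). Given~(ii), the S-FP schedule for the
maximal values is a nominal schedule that meets all deadlines.
\end{proof}

Corollary~\ref{cor:optimal} makes no claim about the cost of finding such a
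nominal schedule.

\section{Conclusion}\label{sec:conclusion}

For segmented self-suspending tasks with a fixed release pattern and bounded
jitter on one preemptive processor, the two treatments of Lin et al.\ are
correct for the same reason. A segment that is ready in both schedules never
waits online for one that nominally finishes later. One induction and the
inequality $R(t)\leq f-t$ then replace the two interference analyses. In the
proof of Theorem~\ref{thm:main}, the priorities of the nominal schedule enter
only through Lemma~\ref{lem:enf}, which is why priority modification can
start from any nominal schedule.

\begin{thebibliography}{12}

\bibitem{review}
J.-J. Chen \emph{et al.}, ``Many suspensions, many problems: A review of
self-suspending tasks in real-time systems,'' \emph{Real-Time Systems},
vol.~55, no.~1, pp.~144--207, 2019.

\bibitem{graham}
R.~L. Graham, ``Bounds on multiprocessing timing anomalies,'' \emph{SIAM
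Journal on Applied Mathematics}, vol.~17, no.~2, pp.~416--429, 1969.

\bibitem{lin23}
C.-C. Lin, M.~G\"unzel, J.~Shi, T.~T. Seidl, K.-H. Chen, and J.-J. Chen,
``Scheduling periodic segmented self-suspending tasks without timing
anomalies,'' in \emph{Proc. IEEE Real-Time and Embedded Technology and
Applications Symposium (RTAS)}, 2023, pp.~161--173.

\bibitem{lin24}
C.-C. Lin, M.~G\"unzel, J.~Shi, T.~T. Seidl, K.-H. Chen, and J.-J. Chen,
``Eliminating timing anomalies in scheduling periodic segmented
self-suspending tasks with release jitter,'' arXiv:2409.09061, 2024.

\bibitem{horn}
W.~A. Horn, ``Some simple scheduling algorithms,'' \emph{Naval Research
Logistics Quarterly}, vol.~21, no.~1, pp.~177--185, 1974.

\bibitem{dertouzos}
M.~L. Dertouzos, ``Control robotics: The procedural control of physical
processes,'' in \emph{Proc. IFIP Congress}, 1974, pp.~807--813.

\bibitem{baruah}
S.~K. Baruah, L.~E. Rosier, and R.~R. Howell, ``Algorithms and complexity
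concerning the preemptive scheduling of periodic, real-time tasks on one
processor,'' \emph{Real-Time Systems}, vol.~2, no.~4, pp.~301--324, 1990.

\bibitem{chetto}
H.~Chetto, M.~Silly, and T.~Bouchentouf, ``Dynamic scheduling of real-time
tasks under precedence constraints,'' \emph{Real-Time Systems}, vol.~2,
no.~3, pp.~181--194, 1990.

\bibitem{skutella}
M.~Skutella, ``List scheduling in order of $\alpha$-points on a single
machine,'' in \emph{Efficient Approximation and Online Algorithms}.
Springer, 2006, pp.~250--291.

\bibitem{haliu}
R.~Ha and J.~W.~S. Liu, ``Validating timing constraints in multiprocessor and
distributed real-time systems,'' in \emph{Proc. International Conference on
Distributed Computing Systems (ICDCS)}, 1994, pp.~162--171.

\bibitem{wang}
Y.~Wang, Y.~Zhang, and H.~Choi, ``Scheduling multi-segment tasks on
preemptive CPU--accelerator platforms under EDF,'' arXiv:2612.08075, 2026.

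\bibitem{zhu}
Y.~Zhu \emph{et al.}, ``A timing-anomaly free dynamic scheduling on
heterogeneous systems,'' arXiv:2601.20445, 2026.

\end{thebibliography}

\end{document}
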